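# Distributed Stochastic k-PCA in One Round, Without an Eigengap

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed stochastic $k$-PCA, each of $m$ machines holds $n$ samples from a sub-Gaussian distribution with second moment matrix $A$, and sends a server one message of $O(kd)$ numbers. Bhaskara and Wijewardena showed that averaging local rank-$k$ approximations has error $O(\kappa_1/n+\kappa_2/\sqrt{mn})$. Both coefficients diverge as the gap $\lambda_k-\lambda_{k+1}$ closes. We remove the gap assumption and the $1/n$ term together, with the same communication. For every spectrum and every $n$, our server outputs the exact top $k$ eigenpairs of a matrix within $O(\mathrm{Tr}(A)/\sqrt{mn})$ of $A$. The loss in explained variance is therefore $O(\mathrm{Tr}(A)\sqrt{k/(mn)})$, which is minimax optimal under a trace bound even when all samples are pooled. A variant adapts to the spectrum and exploits a drop in the eigenvalues that may be spread over many indices. Both algorithms use an unbiased estimator of a smoothly thresholded version of $A$.

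## 1 Introduction

Principal component analysis (PCA) summarizes a distribution on $\mathbb R^d$ by the leading eigenpairs of its second moment matrix. When the samples lie on many machines, we would like each machine to send one short summary, and the server to do about as well as if it held all the data.

The usual method is to average local solutions. Garber, Shamir and Srebro [9] analyzed it for one eigenvector. Fan et al. [8] and Charisopoulos, Benson and Damle [5] treated the leading subspace. Bhaskara and Wijewardena [2] weighted the local eigenvectors, which lets the server recover individual eigenpairs. All these guarantees require an eigengap and, for general distributions, contain a bias that more machines do not reduce.

Later work corrects bias in spiked models [16] or uses extra rounds [17]. Chen et al. [6] obtain gap-free guarantees, also with multiple rounds. We show that one round is enough for gap-free PCA.

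### 1.1 Setting and motivation

We write $\|Z\|$ for the operator norm and $\|Z\|_F$ for the Frobenius norm. We also use the norm
$$\|Z\|_{(k)}=\Big(\sum_{i\le k}\sigma_i(Z)^2\Big)^{1/2}\le\min\{\|Z\|_F,\sqrt k\|Z\|\}.$$
A *rank-$k$ truncation* $B_k$ of a positive semidefinite (PSD) matrix $B$ keeps its top $k$ eigenpairs, with ties broken arbitrarily.

**The model.** Each machine has $n$ independent copies of $x\in\mathbb R^d$. Let $A=\mathbb E xx^\top=\sum_i\lambda_iu_iu_i^\top$, with $\lambda_1\ge\dots\ge\lambda_d$ and $\lambda_{d+1}=0$. Put $\Delta_i=\lambda_i-\lambda_{i+1}$ and $\mathrm{gap}_i=\min_{j\ne i}|\lambda_i-\lambda_j|$. As in [2], we assume $\|\langle y,x\rangle\|_{\psi_2}\le K\sqrt{y^\top Ay}$ for all $y$. Constants $c,C$ depend only on $K$.

The machines know $K$, $m$, a failure probability $\delta\le1/2$, and a bound $b\ge\mathrm{Tr}(A)$. Section 4 removes the need to know $b$. No shared randomness is used.

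**Motivation.** Theorem 1 of [2] bounds the Frobenius error in estimating $A_k$, in $\psi_1$ norm, by a constant times
$$\frac{\kappa_1}{n}+\frac{\kappa_2}{\sqrt{mn}},\qquad \kappa_1=\frac{\sqrt k\,\lambda_1^2\,\mathrm{Tr}(A)}{\Delta_k^2},\quad \kappa_2=\frac{\lambda_1\sqrt{k\lambda_1\mathrm{Tr}(A)}}{\Delta_k}.\tag{1}$$
The eigenvalue bound there is the same. With pooled data, however, neither eigenvalues nor explained variance need a gap. Averaging truncations really does fail without one. For $x\sim N(0,I_{2k})$, rotation invariance shows that the average tends to $I/2$ as $m,n\to\infty$.

Covariance sketches for arbitrary data need no gap. The sketch of Huang et al. [12] has operator error $\epsilon\,\mathrm{Tr}(A)$ using $\tilde O(1/(\epsilon\sqrt m))$ vectors per machine. That guarantee needs about $\sqrt{kn}$ vectors per machine to reach our accuracy.

### 1.2 Contributions

Theorem 1 gives error $O(\mathrm{Tr}(A)/\sqrt{mn})$ with no condition on the spectrum or on $n$. The table compares its consequences with [2], at constant confidence and with constants omitted.

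| Error | From [2] | Here |
|---|---|---|
| Top $k$ eigenvalues | (1) | $\mathrm{Tr}(A)/\sqrt{mn}$ |
| Eigenvector $u_i$ | (1) divided by $\mathrm{gap}_i$ | $\mathrm{Tr}(A)/(\mathrm{gap}_i\sqrt{mn})$ |
| $A_k$, Frobenius norm | (1) | $(\lambda_k/\Delta_k)\,\mathrm{Tr}(A)/\sqrt{mn}$ |
| Explained variance, any spectrum | no bound if $\Delta_k=0$ | $\mathrm{Tr}(A)\sqrt{k/(mn)}$ |

The last rate is minimax optimal (Proposition 3). As an example of the third row, for $\lambda_i=i^{-2}$ the bound falls from $k^{6.5}/n+k^{3.5}/\sqrt{mn}$ to $k/\sqrt{mn}$.

If $\mathrm{Tr}(A)>k\lambda_1^3/\lambda_k^2$, the third row exceeds the second term of (1). Theorem 9 addresses this with a second algorithm. A special case of it bounds the error for $A_k$ by
$$C\,\frac{\lambda_k}{\lambda_1}\cdot\frac{\kappa_2}{\sqrt{mn}}\qquad\text{whenever}\quad n\ge C\,\frac{\lambda_k\mathrm{Tr}(A)}{\Delta_k^2}\log\frac{\mathrm{Tr}(A)}{k\lambda_1}.\tag{2}$$

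*Remark.* For smaller $n$, both of our theorems still give error tending to zero as $m^{-1/2}$. In that range (1) can be smaller for small $m$, but it is within a logarithmic factor of the trivial bound $\|A_k\|_F$, or worse. Our results are stated at a chosen confidence level rather than in $\psi_1$ norm.

## 2 Spectral approximation via unbiased thresholding

Divide the samples by $\sqrt{b/c_0}$, where $c_0$ is a sufficiently small constant. All algorithms, lemmas and upper-bound proofs use this scale. Cauchy–Schwarz and sub-Gaussianity give $\mathbb E[\|x\|^2xx^\top]\preceq C\,\mathrm{Tr}(A)A$. Hence
$$\mathrm{Tr}(A)\le c_0\le\tfrac14,\qquad \mathbb E(xx^\top-A)^2\preceq A/4.\tag{3}$$

**The local estimator.** For an integer $L\ge0$, let $J=\{L,\dots,L+\lfloor\sqrt L\rfloor\}$. Define a linear map on polynomials in $\zeta$, applied entrywise to matrices, by
$$\Phi_L[\zeta^a]=\frac1{n|J|}\sum_{\ell\in J}(a-\ell)_+.$$
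With $X_t=x_tx_t^\top$, a machine computes
$$\widehat H=\Phi_L\big[(I+(\zeta-1)X_n)\cdots(I+(\zeta-1)X_1)\big].\tag{4}$$
This takes polynomially many arithmetic operations. By independence,
$$\mathbb E\widehat H=H:=h(A),\qquad h(\lambda)=\Phi_L[(1+(\zeta-1)\lambda)^n].$$

The function $h$ is a Bernstein polynomial that resembles $(\lambda-L/n)_+$. It satisfies $h(0)=0$ and
$$h'(\lambda)=\frac1{|J|}\sum_{\ell\in J}\Pr[\mathrm{Bin}(n-1,\lambda)\ge\ell].$$
So $h$ is convex and nondecreasing on $[0,1]$. We extend it beyond $1$ along its tangent.

Let $\tau=(L+\sqrt L)/(n-1)$, with $\tau=0$ if $L=0$. We will always have $\tau\le1$. A binomial variable is at least the floor of its mean with probability at least $1/2$ [13]. Thus
$$h'(\lambda)\ge1/2\quad\text{for }\lambda\ge\tau.\tag{5}$$
When $L=0$, the matrix $\widehat H$ is the local sample second moment matrix $\widehat A$, and $h$ is the identity.

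**The sketch.** Machine $j$ draws $d\times d$ matrices $S_{j1},\dots,S_{j,kd}$. Their entries together form a $2q$-wise independent family of uniform signs, where $q=2\lceil\log(2d)\rceil$. Set
$$\mathcal S_j(R)=\frac1{kd}\sum_{a\le kd}\langle S_{ja},R\rangle S_{ja}.$$
Sending $\mathcal S_j(R)$ takes $kd$ numbers and a seed of $O(\log^2(2d))$ bits, using the standard construction from random polynomials over a finite field. The seed also lets the server apply $\mathcal S_j$ to other matrices.

**The median.** Let $g=\lceil4\log(2/\delta)\rceil$. The *median* of $g$ matrices is the one that is the center of the smallest $\|\cdot\|_{(k)}$-ball containing more than half of them.

Finally, fix a smooth function $\psi_0$ with $0\le\psi_0'\le1$ that is the identity on $[0,5]$ and constant on $[6,\infty)$. For $\tau>0$, put $\psi(\lambda)=\tau\psi_0(\lambda/\tau)$ and $f(\lambda)=\lambda-\psi(\lambda)$.

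---

**Algorithm 1** Gap-free distributed PCA

**Parameters:** $m_0=\lfloor m/(6g)\rfloor$, $r=\lfloor m_0k/4\rfloor$, $L=\lfloor n/r\rfloor$.

**Local:** Machine $j$ computes $\widehat H^{(j)}$ and draws a standard Gaussian $d\times k$ matrix $\Omega_j$. It sends $\Omega_j$, $\widehat H^{(j)}\Omega_j$ and $\mathcal S_j(\widehat H^{(j)})$. Machine 1 also sends its truncation $\widehat A_k$, with eigenvalues $\hat\lambda_i$.

**Server:**

1. Form $g$ disjoint groups, each with three batches of $m_0$, $4m_0$ and $m_0$ machines. In each group, concatenate the Gaussian messages of the first two batches into $(\Omega,Y)$ and $(\Omega',Y')$. Let $W$ be an orthonormal basis of the range of $Y$, and put $H^0=W(\Omega'^\top W)^+Y'^\top$. The group's estimate is the symmetric part of
$$H^0+\frac1{m_0}\sum_{j\in\text{third batch}}\mathcal S_j(\widehat H^{(j)}-H^0).$$
2. Let $\widetilde H$ be the median of these estimates, with eigenpairs $(\theta_i,v_i)$ in decreasing order. Put $\alpha_i=h^{-1}(\max\{\theta_i,h(2\tau)\})$.
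3. If $\hat\lambda_k\ge3\tau$, output $(\alpha_i,v_i)_{i\le k}$. Otherwise, output the top $k$ eigenpairs of
$$G=\sum_{i\le k}f(\alpha_i)v_iv_i^\top+\psi(\widehat A_k).$$

---

### 2.1 Guarantees for eigenvalues, eigenvectors and explained variance

Write $(\tilde\lambda_i,\tilde u_i)_{i\le k}$ for the output on the original scale, and $\widetilde A_{k'}=\sum_{i\le k'}\tilde\lambda_i\tilde u_i\tilde u_i^\top$.

**Theorem 1.** *Let $n\ge1$, $k\le d$ and $m\ge C\log^2(2/\delta)$. Algorithm 1 sends $O(kd)$ numbers per machine. With probability at least $1-\delta$, its output consists of top $k$ eigenpairs of a PSD matrix $A'$ with*
$$\|A'-A\|_{(k)}\le\eta:=Cb\sqrt{\frac{\log(2/\delta)}{mn}}.$$

At constant confidence, only bounded $m$ is excluded. In that case one machine's own PCA has the same guarantee, because $\mathbb E\|\widehat A-A\|_F^2\le Cb^2/n$.

**Corollary 2.** *On the same event:*

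*(a)* $\sum_{i\le k}(\tilde\lambda_i-\lambda_i)^2\le C\eta^2$.

*(b)* $\sum_{i\le k}\mathrm{gap}_i^2\,(1-\langle\tilde u_i,u_i\rangle^2)\le C\eta^2$.

*(c)* $\|\widetilde A_{k'}-A_{k'}\|_F\le C\eta\,\lambda_{k'}/\Delta_{k'}$ *for every $k'\le k$ with $\Delta_{k'}>0$.*

*(d)* $\sum_{i\le k}(\lambda_i-\tilde u_i^\top A\tilde u_i)\le2\sqrt k\,\eta$.

The proof is in Section A.2. The next statement is a standard Fano bound, proved in Section A.4. It shows that the rate in (d), and hence in Theorem 1, is optimal.

**Proposition 3.** *Let $d\ge2k$ and $mn\ge k$. For any estimator of $k$ orthonormal vectors from $mn$ pooled samples, there is a Gaussian distribution with $\mathrm{Tr}(A)\le b$ for which the left side of (d) is at least $cb\sqrt{k/(mn)}$ with probability at least $1/2$.*

## 3 Analysis: recovering the top eigenpairs of $A$

**Plan of the proof.** The threshold is chosen so that $H$ is close to rank $r$, which is low enough for a group of machines to reconstruct it roughly. Subtracting this rough estimate $H^0$ makes the sketching error proportional to the sampling noise. Since $\widehat H$ is unbiased, both errors then decay as $m^{-1/2}$. Eigenvalues below the threshold are so small that one machine already estimates them well enough.

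The main new step is the variance bound for (4). Ordered products of this kind appear in Oja's algorithm [19] and in the unbiased moment estimators of Kong and Valiant [15]. Buzaglo et al. [4] study them at complex step sizes for online PCA. Bakshi, Singh and Tan [1] use an orthogonal expansion to bound the variance of polynomial estimators of quantum spectra.

The formula for $H^0$ is the two-sketch approximation of [7, 21], applied here to noisy products. Handling a low-rank part exactly and randomizing the remainder is familiar from [12, 18]. The median step is due to Nemirovski and Yudin; see [11]. Standard facts (F1)–(F4) are stated in Section A.1.

### 3.1 Analyzing the local estimator

Put $\pi(\lambda)=\exp(-(L-n\lambda)_+^2/(2L))$, with $\pi\equiv1$ if $L=0$. If $n\lambda<L$ and $y=1-n\lambda/L$, then $\log(1+y)\ge y-y^2/2$ gives
$$e^{yn\lambda}(1+y)^{-L}\le\pi(\lambda).\tag{6}$$
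Hence a sum of at most $n$ independent Bernoulli variables with means at most $\lambda$ reaches $L$ with probability at most $\pi(\lambda)$.

For $N\sim\mathrm{Bin}(n,\lambda)$ and $n\lambda\le L$, we have $nh(\lambda)\le\mathbb E[(N-n\lambda)\mathbf 1_{N\ge L}]$. Cauchy–Schwarz yields
$$h(\lambda)^2\le\pi(\lambda)\lambda/n\qquad(n\lambda\le L).\tag{7}$$

**Theorem 4.** *For every $L\ge0$ and $1\le s\le d$,*
$$\mathbb E\|\widehat H-H\|_F^2\le\frac Cn\Big(\sum_{i\le s}\lambda_i+\pi(\lambda_{s+1})\sum_{i>s}\lambda_i\Big)\le\frac Cn.$$

We derive this from a comparison between two input sequences.

**Lemma 5.** *Let $(X_t,X_t^\circ)_{t\le n}$ be i.i.d. pairs of symmetric matrices with common mean $0\preceq B\preceq I/4$. Suppose $\mathbb E(X_t-B)^2\preceq B/4$ and $\mathbb E(X_t^\circ-B)^2\preceq B/4$. Let $\widehat H,\widehat H^\circ$ be the corresponding estimators (4), and let $\sigma^2=\mathbb E\|X_1-X_1^\circ\|_F^2$. Then*
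$$\mathbb E\|\widehat H-\widehat H^\circ\|_F^2\le C\,\pi(\|B\|)\,\sigma^2/n.$$

*Proof.* For $L=0$ both estimators are sample means, so assume $L\ge1$. Write $z=\zeta-1$, $T=I+zB$, $\xi_t=X_t-B$ and $\xi_t^\circ=X_t^\circ-B$. The difference of the two products in (4) is
$$\sum_{\emptyset\ne S\subseteq[n]}z^{|S|}(W_S-W_S^\circ).$$
Here $W_S$ is the ordered product with $\xi_t$ at the positions $t\in S$ and $T$ elsewhere, and $W_S^\circ$ uses $\xi^\circ_t$. Terms for different $S$ are orthogonal in $L^2$, since each is centered in every pair on which it depends.

*Terms with $|S|=1$.* Work in an eigenbasis of $B$. Each entry of the term for $S=\{t\}$ is the corresponding entry of $\xi_t-\xi_t^\circ$ times $(\zeta-1)\mathbb E\zeta^N$. Here $N$ is a sum of $n-1$ independent Bernoulli variables with means at most $\|B\|$. Moreover,
$$\Phi_L[(\zeta-1)\mathbb E\zeta^N]=\frac1{n|J|}\sum_{\ell\in J}\Pr[N\ge\ell]\in[0,\pi(\|B\|)/n].$$
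So these $n$ terms contribute a second moment of at most $\pi(\|B\|)\sigma^2/n$.

*Terms with $|S|\ge2$.* Call their sum $\mathcal R(\zeta)$. Let $\gamma=1/(2L)$, and consider a circle $|\zeta|^2=1+y$ with $-\gamma\le y\le1$. Put
$$\omega=1+(y+\gamma)\|B\|\ge1,\qquad\beta=\gamma+\tfrac34|z|^2.$$
Every eigenvalue $\lambda$ of $B$ satisfies
$$|1+z\lambda|^2=1+y\lambda-|z|^2\lambda(1-\lambda)\le\omega-\beta\lambda.$$
Thus $\bar T=T/\sqrt\omega$ is a contraction, and summing a geometric series gives $\sum_{a\ge0}(\bar T^*)^aB\bar T^a\preceq(\omega/\beta)I$. With $\bar\xi=\xi/\sqrt\omega$, every fixed complex matrix $Z$ therefore satisfies
$$\sum_{a\ge0}\mathbb E\|\bar\xi\,\bar T^aZ\|_F^2\le\frac{\|Z\|_F^2}{4\beta}.\tag{8}$$
The same holds for $\xi^\circ$, and for multiplication on the right.

Fix $|S|=p$. Telescope $W_S-W_S^\circ$ into $p$ products, the $i$th of which has $\xi-\xi^\circ$ at the $i$th element of $S$. In each product, extract $\sqrt\omega$ from all $n$ factors and discard the two outer powers of $\bar T$.

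For fixed $i$, the set $S$ is determined by the position of its $i$th element and the $p-1$ spacings between its elements. The position has at most $n$ values. Sum over the spacings with (8), working from the outside inward. Together with Cauchy–Schwarz over $i$, this gives
$$\sum_{|S|=p}\mathbb E\|W_S-W_S^\circ\|_F^2\le p^2\,\omega^n\,n\sigma^2\,(4\beta)^{1-p}.$$
Since $|z|^2/(4\beta)\le1/3$, summing over $p\ge2$ yields
$$\mathbb E\|\mathcal R(\zeta)\|_F^2\le C\omega^nn\sigma^2|z|^4/\beta.\tag{9}$$

*Extracting the coefficients.* We have $\mathcal R(1)=\mathcal R'(1)=0$, and
$$\frac{\zeta^a-1-a(\zeta-1)}{(\zeta-1)^2}=\sum_{\ell\ge1}(a-\ell)_+\zeta^{\ell-1}.$$
So if $\mathcal R(\zeta)/z^2=\sum_{\ell\ge1}D_\ell\zeta^{\ell-1}$, then $\Phi_L[\mathcal R]=\frac1{n|J|}\sum_{\ell\in J}D_\ell$.

At angle $\phi\in[-\pi,\pi]$ on the circle, $|z|^2\ge c\phi^2$. Parseval's identity and (9) give
$$\sum_{\ell\ge1}(1+y)^{\ell-1}\mathbb E\|D_\ell\|_F^2\le C\omega^nn\sigma^2\int_{\mathbb R}\frac{d\phi}{\gamma+c\phi^2}\le C\omega^nn\sigma^2\sqrt L.$$
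As $|J|\ge\sqrt L$, we conclude that
$$\mathbb E\|\Phi_L[\mathcal R]\|_F^2\le\frac{C\sigma^2}{n}\max_{L\le\ell\le2L}\omega^n(1+y)^{1-\ell}.$$
If $n\|B\|\ge L$, take $y=-\gamma$. Then $\omega=1$ and the maximum is at most $e$. Otherwise take $y=1-n\|B\|/L$. By (6), the maximum is at most $2\sqrt e\,\pi(\|B\|)$. $\square$

*Proof of Theorem 4.* Let $P$ project onto $u_1,\dots,u_s$, let $Q=I-P$, and set $X_t^\circ=PAP+QX_tQ$. Then $\xi_t^\circ=Q\xi_tQ$, so Lemma 5 applies by (3). Here
$$\sigma^2\le2\,\mathbb E\|P\xi_1\|_F^2\le\mathrm{Tr}(PA)/2,$$
and thus $\mathbb E\|\widehat H-\widehat H^\circ\|_F^2\le C\,\mathrm{Tr}(PA)/n$.

The matrix $\widehat H^\circ$ is block diagonal and agrees with $H$ on the range of $P$. On the range of $Q$, apply Lemma 5 to the pairs $(QX_tQ,QAQ)$. This gives $\mathbb E\|\widehat H^\circ-H\|_F^2\le C\pi(\lambda_{s+1})\mathrm{Tr}(QA)/n$. $\square$

### 3.2 Analyzing the aggregation

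**Lemma 6.** *For fixed $d\times d$ matrices $R_1,\dots,R_a$,*
$$\mathbb E\Big\|\frac1a\sum_{j\le a}(\mathcal S_j(R_j)-R_j)\Big\|_{(k)}^2\le\frac C{a^2}\sum_{j\le a}\|R_j\|_F^2.$$

The proof is in Section A.3.

**Lemma 7.** *In Algorithm 1, with probability at least $1-\delta/2$,*
$$\|\widetilde H-H\|_{(k)}\le\eta_0:=C/\sqrt{m_0n}.$$

*Proof.* We first show $\|H-H_r\|_F^2\le1/n$. This is trivial if $r\ge d$. Otherwise $\lambda_{r+1}\le c_0/r$. If $L=0$, then $n<r$ and $\sum_{i>r}\lambda_i^2\le1/r$. If $L\ge1$, then $n\lambda_{r+1}\le2c_0L\le L$, and (7) applies.

Fix a group and put $p=m_0k$, which exceeds a large constant. We use Markov's inequality three times and (F2) twice, each with failure probability at most $1/50$.

Write $Y=H_r\Omega+N$. Theorem 4 and the bound above give $\mathbb E\|N\|_F^2\le Cp/n$. Let $U$ hold the top $\min(r,d)$ eigenvectors of $A$. By (F2), $U^\top\Omega$ has a right inverse $(U^\top\Omega)^+$ of norm at most $4/\sqrt p$. Therefore
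$$H_r=(Y-N)(U^\top\Omega)^+U^\top.$$
Since $(I-WW^\top)Y=0$, it follows that $\|(I-WW^\top)H\|_F\le C/\sqrt n$.

Now condition on the first batch. Write $Y'^\top=\Omega'^\top WW^\top H+N'$, so that $\mathbb E\|N'\|_F^2\le Cp/n$. The Gaussian matrix $\Omega'^\top W$ has $4p$ rows and at most $p$ columns. By (F2),
$$H^0=WW^\top H+W(\Omega'^\top W)^+N',\qquad\|H^0-H\|_F\le C/\sqrt n.$$

Finally, condition on $H^0$ and put $R_j=\widehat H^{(j)}-H^0$. Before symmetrization, the group's error is
$$\frac1{m_0}\sum_j(\widehat H^{(j)}-H)+\frac1{m_0}\sum_j(\mathcal S_j(R_j)-R_j).$$
Each term has mean squared $\|\cdot\|_{(k)}$-norm at most $C/(m_0n)$, by Theorem 4 and Lemma 6. Symmetrizing does not increase the norm.

So each group independently has error at most $\eta_0/3$ with probability at least $0.9$. By Hoeffding's inequality, more than half do, except with probability $e^{-0.32g}\le\delta/2$. The median's ball then has radius at most $2\eta_0/3$ and contains an accurate estimate. $\square$

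### 3.3 Passing from $H$ back to $A$

We use the following perturbation lemma, proved in Section A.2.

**Lemma 8.** *Let symmetric matrices $B,\widetilde B$ have eigenpairs $(\beta_i,u_i)$ and $(\theta_i,v_i)$ in decreasing order, with $\|\widetilde B-B\|_{(k)}\le\eta$. Then:*

*(i)* $\sum_{i\le k}(\theta_i-\beta_i)^2\le\eta^2$.

*(ii)* $\sum_{\min(i,j)\le k}(\beta_i-\beta_j)^2\langle v_i,u_j\rangle^2\le8\eta^2$.

*(iii) If $a_i=0$ for $i>k$ and $|a_i-a_j|\le\Lambda|\beta_i-\beta_j|$ for all $i,j$, then* $\|\sum_ia_i(v_iv_i^\top-u_iu_i^\top)\|_F\le3\Lambda\eta$.

*Proof of Theorem 1.* Assume the event of Lemma 7. Since $m_0\ge cm/g$, it suffices to construct $A'$ with $\|A'-A\|_{(k)}\le C\eta_0$.

The condition on $m$ ensures $r\ge g/c_0$. If $L\ge1$, then $n\ge rL$ and $L/n\le\tau\le4L/n\le1$. In that case apply (F1) on machine 1 to $(A+\tau I)^{-1/2}x$, with $v=g$. Its second moment has norm at most $1$ and trace at most $c_0n/L$, and $g/n\le c_0/L$. So, with probability at least $1-\delta/2$,
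$$(1-\varepsilon)(A+\tau I)\preceq\widehat A+\tau I\preceq(1+\varepsilon)(A+\tau I),\qquad\varepsilon=\frac1{100\sqrt L}.\tag{10}$$
We assume this too when $L\ge1$. Note that
$$\sqrt k\,\tau\varepsilon\le\sqrt{k/(rn)}\le C\eta_0.\tag{11}$$

**Case 1: $\hat\lambda_k\ge3\tau$.** Then $\lambda_k\ge2\tau$, either by (10) or because $\tau=0$. By (5), $h(2\tau)\ge\tau/2$. Convexity then gives
$$|\lambda-\alpha|\le4|h(\lambda)-h(\alpha)|\qquad(\lambda\ge0,\ \alpha\ge2\tau),$$
which is immediate if $L=0$. For $i\le k$ we also have $|h(\alpha_i)-\theta_i|\le|h(\lambda_i)-\theta_i|$. Consequently,
$$\|(A-\alpha_iI)v_i\|\le4\|(H-h(\alpha_i)I)v_i\|\le4\|(H-\widetilde H)v_i\|+4|h(\lambda_i)-\theta_i|.$$
By Lemma 8(i), the squares of these residuals sum to at most $64\eta_0^2$. If $Q$ projects onto the orthogonal complement of $v_1,\dots,v_k$, it follows that
$$\|\widetilde A_k+QAQ-A\|_F\le12\eta_0.$$

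It remains to lower the eigenvalues of $QAQ$ that exceed $\alpha_k$. On the range of $Q$ we have $\widetilde H\preceq h(\alpha_k)I$. Convexity gives $h'(\alpha_k)(A-\alpha_kI)\preceq H-h(\alpha_k)I$. Hence
$$h'(\alpha_k)\,Q(A-\alpha_kI)Q\preceq Q(H-\widetilde H)Q.$$
By (5) and monotonicity of eigenvalues, $\|(QAQ-\alpha_kI)_+\|_{(k)}\le2\eta_0$. The required matrix is
$$A'=\widetilde A_k+QAQ-(QAQ-\alpha_kI)_+.$$

**Case 2: $\hat\lambda_k<3\tau$.** Now $L\ge1$, and (10) gives $\lambda_k<4\tau$. We treat the two parts of $A=f(A)+\psi(A)$ separately and then join them.

*The large eigenvalues.* The function $f$ is 1-Lipschitz and vanishes on $[0,5\tau]$. So the map $\theta\mapsto f(h^{-1}(\max\{\theta,h(2\tau)\}))$ is 2-Lipschitz and sends $h(\lambda)$ to $f(\lambda)$. Also $f(\lambda_i)=0$ for $i>k$. Lemma 8(i) and (iii) give
$$\Big\|\sum_{i\le k}f(\alpha_i)v_iv_i^\top-f(A)\Big\|_F\le8\eta_0.\tag{12}$$

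*The small eigenvalues.* Let $w(\lambda)=\lambda/(\lambda+\tau)$. Inverting (10) gives $\|w(\widehat A)-w(A)\|\le2\varepsilon$. We have $\psi=\tau\,\chi\circ w$, where $\chi(y)=\psi_0(y/(1-y))$ is a fixed smooth function on $[0,1]$. By (F4),
$$\|\psi(\widehat A)-\psi(A)\|\le C\tau\varepsilon.\tag{13}$$

*Joining the parts.* Let $\mathcal U$ be the span of the $u_i$ with $\lambda_i>5\tau$. Let $\widehat P$ project onto the top $k$ eigenvectors of $\widehat A$. The eigenvalues of $w(A)$ on $\mathcal U$ exceed $5/6$, and those of $w(\widehat A)$ on $\ker\widehat P$ are at most $3/4$. By (F3), $\|(I-\widehat P)u\|\le24\varepsilon<1$ for all unit $u\in\mathcal U$. By (F3) again, some orthogonal $O$ with $\|O-I\|\le C\varepsilon$ maps $\widehat P\mathcal U$ onto $\mathcal U$. Define
$$P^*=O\widehat PO^\top,\qquad B^*=f(A)+O\psi(\widehat A_k)O^\top,\qquad R=O(\widehat A-\widehat A_k)O^\top.$$
The range of $B^*$ lies in that of $P^*$. Moreover,
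$$B^*\succeq\hat\lambda_kP^*,\qquad 0\preceq R\preceq\hat\lambda_k(I-P^*),\qquad B^*+R=f(A)+O\psi(\widehat A)O^\top.$$
Since $0\le\psi\le6\tau$, inequalities (11)–(13) give
$$\|B^*+R-A\|_{(k)}\le C\eta_0,\qquad\|G-B^*\|_F\le C\eta_0.$$
The output $\widetilde A_k$ is a best rank-$k$ approximation of $G$, so $\|\widetilde A_k-B^*\|_F\le2\|G-B^*\|_F$.

Let $P$ project onto the output vectors, and set $A'=\widetilde A_k+(I-P)R(I-P)$. Since $G\succeq\psi(\widehat A_k)$, we have $\tilde\lambda_k\ge\hat\lambda_k\ge\|R\|$. Thus the output consists of top $k$ eigenpairs of $A'$. Finally, because $P$ and $P^*$ have equal rank,
$$\|PR\|_F\le\hat\lambda_k\|P(I-P^*)\|_F=\hat\lambda_k\|(I-P)P^*\|_F\le\|(I-P)B^*\|_F\le\|B^*-\widetilde A_k\|_F.$$
Hence $\|A'-B^*-R\|_F\le3\|\widetilde A_k-B^*\|_F\le C\eta_0$, which completes the proof. $\square$

## 4 An algorithm that adapts to the spectrum

If many eigenvalues lie well below $\lambda_k$, a higher threshold suppresses their noise. Fix any $k_1$ with $k\le k_1\le d$. The next algorithm benefits from a drop between $\lambda_k$ and $\lambda_{k_1+1}$, even if no single gap between them is large.

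---

**Algorithm 2** Adaptive threshold (parameters $k,k_1$)

**Local:** Split off two disjoint sets of $n'=\lfloor n/2\rfloor$ samples. From the first, compute
$$\hat\mu=(\hat\lambda_k+\hat\lambda_{k_1+1})/2,\qquad L_j=\big\lfloor(\sqrt{n'\hat\mu}-2)_+\big\rfloor^2.$$
From the second, compute $\widehat H^{(j)}$ with threshold $L_j$, and its best rank-$k_1$ approximation $B_j$. Send $L_j$, $B_j$ and $\mathcal S_j(\widehat H^{(j)}-B_j)$.

**Server:** Keep the machines that report the most common value $L$. Form $g$ equal groups from them, dropping any remainder. Average $B_j+\mathcal S_j(\widehat H^{(j)}-B_j)$ in each group and symmetrize. If the median has eigenpairs $(\theta_i,v_i)$, output $\big(h^{-1}(\max\{\theta_i,h(\tau)\}),v_i\big)_{i\le k}$.

---

**Theorem 9.** *Let $n\ge2$, $\lambda_k>0$ and $m\ge C\log(2/\delta)$. On the original scale, define*
$$M=\min_{k_1\le s\le d}\Big\{\sum_{i\le s}\lambda_i+\exp\Big(-\frac{cn(\lambda_k-\lambda_{s+1})^2}{b\lambda_k}\Big)\sum_{i>s}\lambda_i\Big\}\le\mathrm{Tr}(A).$$
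*Algorithm 2 sends $O(k_1d)$ numbers per machine. With probability at least $1-\delta$, it satisfies (a)–(c) of Corollary 2 with*
$$\eta=C\sqrt{\frac{bM\log(2/\delta)}{mn}}.$$

Taking $s=k_1=k$ and $b=O(\mathrm{Tr}(A))$ gives (2), since then $M\le2k\lambda_1$.

*Proof.* Write $n$ for $n'$. Let $\mu=(\lambda_k+\lambda_{k_1+1})/2$ and $\nu=n\mu$.

*Agreement on the threshold.* Fix $i$. Apply (F1) to the projection of $x$ onto $u_i,\dots,u_d$, and to its whitened projection onto $u_1,\dots,u_i$. By the min-max principle, with probability at least $0.95$,
$$\lambda_i\big(1-C\sqrt{i/n}\big)\le\hat\lambda_i\le\big(\sqrt{\lambda_i}+C\sqrt{c_0/n}\big)^2.$$
The lower bound is trivial if $i>n$ or $\lambda_i=0$. As $i\lambda_i\le c_0$, we obtain $|(n\hat\lambda_i)^{1/2}-(n\lambda_i)^{1/2}|\le1/2$.

So each machine satisfies $|\sqrt{n\hat\mu}-\sqrt\nu|\le1/2$ with probability at least $0.9$. Call such a machine good. Good machines report at most two values of $L_j$. With probability at least $1-\delta/2$, at least $0.8m$ machines are good. The most common value then has at least $0.4m$ votes, including one from a good machine. Therefore
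$$\sqrt L\ge\sqrt\nu-3.5,\qquad\text{and either }L=0\text{ or }\sqrt L\le\sqrt\nu-1.5.\tag{14}$$
If $L\ge1$, then $L+\sqrt L\le\nu-1\le(n-1)\mu$. Thus $\tau\le\mu$ in both cases. Condition on the first sample sets, which leaves the second sets i.i.d.

*Size of the remainder.* By (14), $nh(\mu)\le\sqrt\nu+(\nu-L)\le8\sqrt\nu$. For $\lambda\le\mu$, convexity gives $h(\lambda)\le\lambda h(\mu)/\mu$, and so $h(\lambda)^2\le64\lambda/n$. Together with (7), this shows
$$h(\lambda_i)^2\le64\,\pi(\lambda_i)\lambda_i/n\qquad(i>k_1).$$
For $s\ge k_1$ we have $\mu-\lambda_{s+1}\ge(\lambda_k-\lambda_{s+1})/2$. Hence
$$y:=\sqrt\nu-\sqrt{n\lambda_{s+1}}\ge\frac{\sqrt n(\lambda_k-\lambda_{s+1})}{4\sqrt{\lambda_k}}.$$
By (14), $\pi(\lambda_{s+1})\le\exp(-(y-3.5)_+^2/2)\le Ce^{-y^2/4}$. These bounds and Theorem 4 give
$$\mathbb E\|\widehat H^{(j)}-H\|_F^2+\|H-H_{k_1}\|_F^2\le CM/n.$$
Also $\|\widehat H^{(j)}-B_j\|_F\le\|\widehat H^{(j)}-H_{k_1}\|_F$. As in Lemma 7, Lemma 6 and the median step show that the median is within $C\sqrt{Mg/(mn)}$ of $H$ in $\|\cdot\|_{(k)}$, except with probability $\delta/2$.

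*Reading off the eigenpairs.* Part (a) follows from (5) and Lemma 8(i). Put $\bar\lambda_j=\max\{\lambda_j,\lambda_{k_1+1}\}$. Since $h'\ge1/2$ above the midpoint $\mu$,
$$|\bar\lambda_i-\bar\lambda_j|\le4|h(\lambda_i)-h(\lambda_j)|\qquad(i\le k,\ j\le d).$$
Moreover, $\bar\lambda_j=\lambda_j$ for $j\le k+1$. Lemma 8(ii) therefore gives (b). For (c), use (a) and Lemma 8(iii) with $a_i=\lambda_i\mathbf 1_{i\le k'}$ and $\Lambda=4\lambda_{k'}/\Delta_{k'}$. $\square$

**Estimating the trace.** For $n\ge C$, neither algorithm needs $b$ as input. Each machine uses half its data to compute $2\,\mathrm{Tr}(\widehat A)$, and rounds it up to a power of two. By Chebyshev's inequality, $\mathrm{Tr}(\widehat A)/\mathrm{Tr}(A)\in[3/4,5/4]$ with probability at least $0.9$. The rounded value is then one of at most two numbers in $[\mathrm{Tr}(A),5\,\mathrm{Tr}(A)]$.

Each machine runs the local step on its other half, using its own value of $b$ and $\lfloor0.4m\rfloor$ in place of $m$. It also sends that value and its truncation. The server keeps the machines with the most common value, and the voting argument above applies. For $n<C$, the machines simply send their samples.

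## A Supplementary material: deferred proofs

### A.1 Standard facts

**(F1)** [14] Let $\Sigma$ and $\widehat\Sigma$ be the population and $n$-sample second moments of a fixed linear image of $x$. For $v\ge1$, put $a=(\mathrm{Tr}\,\Sigma+v\|\Sigma\|)/n$. With probability at least $1-e^{-v}$,
$$\|\widehat\Sigma-\Sigma\|\le C\big(\sqrt{\|\Sigma\|a}+a\big).$$
Centering is unnecessary, since multiplying $x$ by a random sign preserves $xx^\top$.

**(F2)** [22] A standard Gaussian $p\times p'$ matrix with $p'\le p/4$ has least singular value at least $\sqrt p/4$, with probability at least $1-2e^{-p/32}$.

**(F3)** [3, 10] For symmetric $X,Y$:

- The diagonal matrix of differences of their ordered eigenvalues has norm at most that of $X-Y$, in every unitarily invariant norm.
- If $P$ projects onto eigenvectors of $X$ with eigenvalues at least $a+\gamma$, and $Q$ onto eigenvectors of $Y$ with eigenvalues at most $a$, then $\|QP\|\le\|X-Y\|/\gamma$.

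Also, two subspaces of equal dimension with largest principal angle $\phi<\pi/2$ are related by an orthogonal $O$ with $\|O-I\|=2\sin(\phi/2)$.

**(F4)** If $\chi$ is smooth on $[0,1]$ and $0\preceq X,Y\preceq I$, then $\|\chi(X)-\chi(Y)\|\le C_\chi\|X-Y\|$. To see this, extend $\chi$ smoothly with compact support, and combine Fourier inversion with $\|e^{isX}-e^{isY}\|\le|s|\|X-Y\|$.

### A.2 Proofs of Lemma 8 and Corollary 2

*Proof of Lemma 8.* Put $e_i=\theta_i-\beta_i$ and $c_{ij}=\langle v_i,u_j\rangle^2$. By (F3), any $k$ of the numbers $e_i^2$ sum to at most $\eta^2$. This proves (i).

Since $v_i^\top(\widetilde B-B)u_j=(\theta_i-\beta_j)\langle v_i,u_j\rangle$, we have
$$\sum_{\min(i,j)\le k}(\theta_i-\beta_j)^2c_{ij}\le2\eta^2.$$
The weights $\sum_{j\le k}c_{ij}$ lie in $[0,1]$ and sum to $k$, so $\sum_ie_i^2\sum_{j\le k}c_{ij}\le\eta^2$. With (i), this gives $\sum_{\min(i,j)\le k}e_i^2c_{ij}\le2\eta^2$. Now (ii) follows from $(\beta_i-\beta_j)^2\le2(\theta_i-\beta_j)^2+2e_i^2$.

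The squared norm in (iii) equals $\sum_{i,j}(a_i-a_j)^2c_{ij}$, which is at most $8\Lambda^2\eta^2$ by (ii). $\square$

*Proof of Corollary 2.* Apply Lemma 8 to $A$ and $A'$. Parts (i) and (ii) give (a) and (b). For $i\le k'<j$ we have $\lambda_i\le(\lambda_{k'}/\Delta_{k'})(\lambda_i-\lambda_j)$. So (iii) with $a_i=\lambda_i\mathbf 1_{i\le k'}$, together with (a), gives (c).

For (d), let $P$ and $\widetilde P$ be the true and estimated rank-$k$ projectors. Since $\mathrm{Tr}(A'\widetilde P)\ge\mathrm{Tr}(A'P)$,
$$\mathrm{Tr}\big(A(P-\widetilde P)\big)\le\mathrm{Tr}\big((A-A')(P-\widetilde P)\big)\le2\sqrt k\,\eta.\qquad\square$$

### A.3 Proof of Lemma 6

Let $Z$ be the error matrix and put $\rho^2=\sum_j\|R_j\|_F^2/(ka^2)$. First suppose that all signs are independent. For unit vectors $u,v$, the quantity $akd\cdot u^\top Zv$ is a sum of $akd$ independent centered variables of the form
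$$\langle S,R_j\rangle\langle S,uv^\top\rangle-u^\top R_jv.$$
Each has $\psi_1$ norm at most $C\|R_j\|_F$. Bernstein's inequality [22] gives, with probability at least $1-2e^{-t}$,
$$|u^\top Zv|\le C\rho\big(\sqrt{t/d}+t/d\big).$$
A union bound over two $1/4$-nets of size at most $9^d$ yields $\Pr[\|Z\|>C\rho y]\le e^{-yd}$ for $y\ge1$. As $q\le Cd$, this implies $\mathbb E\|Z\|^q\le(C\rho)^q$.

The quantity $\mathrm{Tr}[(Z^\top Z)^{q/2}]$ is a polynomial of degree $2q$ in the signs. Its expectation is therefore unchanged under $2q$-wise independence. For the actual sketch, this gives $\mathbb E\|Z\|^q\le d(C\rho)^q$. Since $d^{1/q}\le2$, we obtain $\mathbb E\|Z\|_{(k)}^2\le k\,\mathbb E\|Z\|^2\le Ck\rho^2$. $\square$

### A.4 Proof of Proposition 3

Work in a fixed subspace of dimension $2k$. Covering its rank-$k$ projectors by Frobenius balls of radius $\epsilon\sqrt k$ takes at least $(c/\epsilon)^{k^2}$ balls [20]. Hence there are at least $e^{4k^2}$ such projectors at pairwise distance at least $c'\sqrt k$.

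For each of them, let $A_P=\frac b{3k}(I+\theta P)$, where $\theta=\sqrt{k/(mn)}\le1$. Then $\mathrm{Tr}(A_P)\le b$. The Kullback–Leibler divergence between the laws of $mn$ samples from $N(0,A_P)$ and from $N(0,A_{P'})$ is
$$\frac{mn\,\theta^2}{2(1+\theta)}\big(k-\mathrm{Tr}(PP')\big)\le\frac{k^2}2.$$
By Fano's inequality, for some $P$ the estimated projector satisfies $\|\widetilde P-P\|_F\ge c'\sqrt k/2$ with probability at least $1/2$. Its loss in explained variance is then
$$\frac{b\theta}{6k}\|\widetilde P-P\|_F^2\ge cb\sqrt{\frac k{mn}}.\qquad\square$$
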